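# Short proofs for easy instances of the Boolean hidden shift problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the two main theorems of Childs, Kothari, Ozols, and Roetteler on finding an $n$-bit string $s$ from queries to $f(x+s)$, where $f$ is a known Boolean function. The first says that one quantum query determines $s$ with certainty precisely when $f$ is bent. We prove it in full by computing the length of one vector in two ways. The second says that two queries suffice for a random $f$, with expected error at most $\frac{3}{64}\cdot 2^{-n}$. We show that this constant is incorrect for every $n$, and we prove the theorem for the same algorithm with error at most $12\cdot 2^{-n}$. This is tight up to a constant factor, whereas the original argument gives only $O(2^{-n/3})$. Our proof uses a one-line matrix inequality and the fourth moment of a sum of independent signs.

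## 1 Introduction

Hidden shift problems are close relatives of the hidden subgroup problem, and they have been a source of quantum algorithms since the work of van Dam, Hallgren, and Ip on the Legendre symbol [1]. We consider the version studied by Childs, Kothari, Ozols, and Roetteler [2], denoted $\mathrm{BHSP}_f$.

**Problem 1** (Boolean hidden shift problem). A function $f\colon\mathbb Z_2^n\to\mathbb Z_2$ is known in full. Find an unknown $s\in\mathbb Z_2^n$ by querying the function $x\mapsto f(x+s)$.

Only the number of queries is counted. Each query applies one of the following unitaries.

**Definition 1.** The *phase oracle* maps $|x\rangle$ to $(-1)^{f(x+s)}|x\rangle$. The *controlled phase oracle* maps $|b,x\rangle$ to $(-1)^{bf(x+s)}|b,x\rangle$, where $b\in\{0,1\}$.

The algorithms below use only the first oracle. The impossibility result for non-bent functions allows the second, which is more powerful.

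Rötteler [3] showed that for a bent function the shift can be found exactly with one query to the shifted function. Adonsou, Bruin, Ozols, and Stokvis [4] later extended this algorithm to complex-valued functions. For random functions, Gavinsky, Roetteler, and Roland [5] showed that $O(n)$ queries suffice, even when $f$ itself is a black box. The two main theorems of [2] concern the same two classes.

- **Bent functions** [2, Theorem 8]. For $n\ge2$, no other function admits an exact one-query algorithm. The original proof sets up a linear system, symmetrizes a solution, and analyzes the result through the autocorrelation and Hamming weight of $f$. We replace these steps by a single identity.
- **Random functions** [2, Theorem 15]. Two queries followed by the pretty good measurement (PGM) [6] succeed with probability exponentially close to $1$. The original proof computes the measurement in the Fourier basis, finds the variance of a convolved spectrum by counting pairings, and applies Cantelli's inequality. We need none of these steps.

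We do not prove the second theorem with its printed constant $\frac3{64}$, because that statement is false (Theorem 7). We prove it with the claimed rate $2^{-n}$ and a correct constant.

Several ingredients come from earlier work. For bent functions, we share with [2] the description of a one-query algorithm and the idea of finishing with parity. For random functions, we bound the error of the PGM by pairwise overlaps. This idea is due to Hausladen, Jozsa, Schumacher, Westmoreland, and Wootters [7], and Lemma 5 is a state-by-state form of their bound. Montanaro sharpened that bound, used the PGM to identify independent random oracles [8], and studied its worst-case error [9]. The independence of the signs in the proof of Theorem 6 was observed in [5]. Our contribution there is to notice that these two facts replace the whole analysis in [2]. We know of no other simplification of either theorem, and we prove everything we use.

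In Sect. 2 we fix notation. Sect. 3 treats bent functions and Sect. 4 treats random functions. Sect. 5 compares the proofs and lists open questions. In Appendix A we show that our error bound is tight up to a constant factor and that the constant in [2] cannot hold.

## 2 Fourier analysis

Let $N:=2^n$. Unless stated otherwise, sums range over $\mathbb Z_2^n$.

**Definition 2.** The (unnormalized) *Fourier transform* and the *autocorrelation* of $f$ are
$$
W(w):=\sum_x(-1)^{w\cdot x+f(x)},\qquad A(d):=\frac1N\sum_x(-1)^{f(x)+f(x+d)}.
$$

Each $W(w)$ is a sum of an even number of signs, so it is an even integer. Orthogonality of characters and the substitution $y\mapsto x+y$ give, respectively,
$$
\sum_y(-1)^{w\cdot y}=N\delta_{w,0},\qquad \sum_y(-1)^{w\cdot y+f(x+y)}=(-1)^{w\cdot x}\,W(w).\tag{1}
$$

One query on the uniform superposition prepares the state
$$
|\psi_s\rangle:=\frac1{\sqrt N}\sum_x(-1)^{f(x+s)}|x\rangle,\qquad\text{for which}\qquad\langle\psi_r|\psi_s\rangle=A(r+s).\tag{2}
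$$

## 3 Characterization of exact one-query instances

**Definition 3.** The function $f$ is *bent* if $W(w)^2=N$ for every $w$.

**Theorem 4** ([2, Theorem 8]). *For $n\ge2$, the problem $\mathrm{BHSP}_f$ has an exact one-query quantum algorithm if and only if $f$ is bent. This holds for either oracle in Definition 1.*

*Proof.* If $f$ is bent, we use Rötteler's algorithm [3]. By Eq. (1), the Hadamard transform of $|\psi_s\rangle$ is $\frac1N\sum_w(-1)^{w\cdot s}W(w)|w\rangle$. Multiplying each $|w\rangle$ by the known sign $W(w)/\sqrt N$ and applying the Hadamard transform again gives $|s\rangle$.

Conversely, consider an exact algorithm that makes one controlled query. We allow any workspace, so we may assume that its state is pure and is measured only at the end. Split the state before the query into the component $|u\rangle$ with control bit $0$ and the components $|u_x\rangle$ with control bit $1$ and address $x$. These vectors are mutually orthogonal and do not depend on $s$. Put $q:=\langle u|u\rangle$, so that $\sum_x\langle u_x|u_x\rangle=1-q$. The state after the query is
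$$
|\phi_s\rangle=|u\rangle+\sum_x(-1)^{f(x+s)}|u_x\rangle .
$$
By Eq. (1), for every $w$,
$$
\sum_s(-1)^{w\cdot s}|\phi_s\rangle=N\delta_{w,0}\,|u\rangle+W(w)\sum_x(-1)^{w\cdot x}|u_x\rangle .
$$
The algorithm distinguishes the $N$ states $|\phi_s\rangle$ perfectly, so they are orthonormal. Taking the squared length of each side gives
$$
N=qN^2\delta_{w,0}+(1-q)\,W(w)^2.\tag{3}
$$
The case $w=0$ shows that $q\le1/N$. For any $w\ne0$ we then have, since $N\ge4$,
$$
N\le W(w)^2=\frac N{1-q}\le\frac{N^2}{N-1}<N+2 .
$$
Both $N$ and $W(w)^2$ are even integers, so they are equal and $q=0$. Now Eq. (3) says that $f$ is bent. ∎

## 4 The PGM approach via overlaps

We first bound the error of the PGM for arbitrary pure states, and then apply the bound to two copies of $|\psi_s\rangle$.

### 4.1 The pretty good measurement

Given unit vectors $|\Phi_s\rangle$, let $E:=\sum_s|\Phi_s\rangle\langle\Phi_s|$ and $|E_s\rangle:=E^{-1/2}|\Phi_s\rangle$, with the inverse taken on the span of the states. The operators $|E_s\rangle\langle E_s|$ sum to the projector onto this span. Together with the complementary projector, whose outcome never occurs, they form the PGM for the uniform prior.

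On input $|\Phi_s\rangle$, outcome $r$ has probability $|R_{rs}|^2$, where $R_{rs}:=\langle\Phi_r|E^{-1/2}|\Phi_s\rangle$. The matrix $R$ is positive semidefinite because $E^{-1/2}$ is. As in [7, 8], its square is the Gram matrix $G$ of the states:
$$
(R^2)_{rs}=\langle\Phi_r|E^{-1/2}EE^{-1/2}|\Phi_s\rangle=\langle\Phi_r|\Phi_s\rangle=:G_{rs}.\tag{4}
$$

**Lemma 5** (cf. [7]). *For every $s$, the PGM errs on input $|\Phi_s\rangle$ with probability at most $\sum_{r\ne s}|G_{rs}|^2$.*

*Proof.* The Hermitian matrix $R+I$ has all eigenvalues at least $1$, so it shortens no vector. Since $(R+I)(R-I)=G-I$ and $G_{ss}=1$,
$$
\sum_{r\ne s}|R_{rs}|^2\le\big\|(R-I)|s\rangle\big\|^2\le\big\|(G-I)|s\rangle\big\|^2=\sum_{r\ne s}|G_{rs}|^2.\qquad∎
$$

### 4.2 Random functions

The two-query algorithm of [2] is as follows.

> **PGM**$(f,2)$
>
> 1. Use two queries to prepare $|\Phi_s\rangle:=|\psi_s\rangle\otimes|\psi_s\rangle$.
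> 2. Perform the PGM for the states $|\Phi_r\rangle$, $r\in\mathbb Z_2^n$, and output the result.

In [2], a fixed circuit of Hadamard and CNOT gates is applied before the PGM. This leaves $G$ unchanged, so by Eq. (4) it changes no outcome probability.

**Theorem 6** (corrected form of [2, Theorem 15]). *Draw $f\colon\mathbb Z_2^n\to\mathbb Z_2$ uniformly at random, and let an adversary who knows $f$ choose the shift. The expected success probability $\bar p$ of* **PGM**$(f,2)$ *satisfies $\bar p\ge1-12\cdot2^{-n}$.*

*Proof.* By Eq. (2), $G_{rs}=A(r+s)^2$. So for every $f$ and every shift, Lemma 5 bounds the error by $\sum_{d\ne0}A(d)^4$.

Fix $d\ne0$. The domain splits into $m:=N/2$ disjoint pairs $\{x,x+d\}$, each carrying one sign $(-1)^{f(x)+f(x+d)}$. Thus $A(d)$ is the average of $m$ independent uniform signs $z_1,\dots,z_m$. In the expansion of $(z_1+\dots+z_m)^4$, only the terms $z_i^4$ and $z_i^2z_j^2$ have nonzero mean, so
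$$
\mathbb E\big[A(d)^4\big]=\frac{m+3m(m-1)}{m^4}\le\frac3{m^2}=\frac{12}{N^2}.
$$
Summing over $d\ne0$ gives $1-\bar p\le12/N$. ∎

For this algorithm, only the constant in Theorem 6 can be improved, and not as far as $\frac3{64}$.

**Theorem 7.** *In the setting of Theorem 6, $\bar p<1-\frac16\cdot2^{-n}$ for every $n\ge1$, however the shift is chosen.*

The proof, which is not needed for Theorems 4 and 6, looks at the column sums of $R$. We give it in Appendix A.

## 5 Conclusions

Table 1 compares our arguments with the original ones.

| Result | Proof in [2] | Proof here |
|---|---|---|
| Exact one-query instances are bent | Linear system, symmetrization, autocorrelation criterion for bentness, Hamming weight equation, parity | Eq. (3), parity |
| Two queries for random $f$ | Explicit measurement vectors, two-fold Fourier spectrum, pairings of eight points, Cantelli's inequality, choice of cutoff | Lemma 5, fourth moment of independent signs |
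| Error bound established | $O(2^{-n/3})$, after repair | $\Theta(2^{-n})$ |

**Table 1.** Ingredients of the proofs and the resulting error bounds.

The proof of Theorem 6 also explains the role of the second query. The true state competes with $N-1$ others. With one query, each squared overlap has mean $2/N$, so their sum stays of constant order. With two queries, each has mean at most $12/N^2$, so the sum tends to zero.

We end with two questions.

1. Which functions admit an exact two-query algorithm?
2. Theorem 7 applies only to **PGM**$(f,2)$. Can two adaptive queries achieve expected error $o(2^{-n})$ for random functions?

## A Lower bound on the error of two-query PGM

In this appendix we prove Theorem 7 and identify the source of the constant in [2].

**Theorem 7** (restated). *In the setting of Theorem 6, $\bar p<1-\frac16\cdot2^{-n}$ for every $n\ge1$, however the shift is chosen.*

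*Proof.* Fix $f$ and $s$. The real symmetric matrix $G_{rs}=A(r+s)^2$ has the all-ones vector as an eigenvector, with eigenvalue $\lambda:=\sum_dA(d)^2\ge A(0)^2=1$. Hence every column of $R=\sqrt G$ sums to $\sqrt\lambda$. Also $R_{ss}\le1$, since $R_{ss}^2$ is a probability. By the Cauchy–Schwarz inequality, the error probability satisfies
$$
\sum_{r\ne s}R_{rs}^2\ge\frac1N\Big(\sum_{r\ne s}R_{rs}\Big)^2=\frac{(\sqrt\lambda-R_{ss})^2}N\ge\frac{(\sqrt\lambda-1)^2}N .
$$
For $d\ne0$, the average $A(d)$ of $N/2$ independent signs has second moment $2/N$. Therefore $\mathbb E[\lambda]=1+2(N-1)/N\ge2$. The function $(\sqrt\lambda-1)^2=\lambda-2\sqrt\lambda+1$ is convex, and it is increasing for $\lambda\ge1$. Jensen's inequality now gives
$$
1-\bar p\ge\frac{(\sqrt2-1)^2}N>\frac1{6N}.\qquad∎
$$

Since $\frac16>\frac3{64}$, the bound printed in [2, Theorem 15] fails for every $n$.

**Example.** Let $n=2$. Eight of the sixteen functions are bent, and the algorithm always succeeds on them. The other eight are affine. For each of these the four states $|\Phi_s\rangle$ coincide, so the algorithm succeeds with probability $\frac14$. Thus $\bar p=\frac58$, while the printed lower bound is $\frac{253}{256}$.

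The discrepancy arises at the end of [2, Appendix C]. There $k=2^{n/6}$ is substituted into $1-k\,2^{-n/2}-2k^{-2}$, which gives $1-3\cdot2^{-n/3}$ rather than $1-\frac3{64}\cdot2^{-n}$. That derivation also uses a lower bound on a variance where an upper bound is required, but this costs only a constant factor. With both points repaired, it yields $\bar p\ge1-O(2^{-n/3})$.
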